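# Improvement-Aware Strategic Classification from Deployments: One Halfspace Fails, Two Suffice

Claude

*Autonomous unpublished manuscript*

## Abstract

In improvement-aware strategic classification, agents change their features at a cost, and their labels follow a fixed outcome law evaluated at the new features. Shrivastava et al. (2026) learn the best linear classifier from $\tilde O(d/\varepsilon^2)$ samples using an oracle for this law, which they motivate by controlled deployments. We ask whether deployments can really replace the oracle. If the output must be linear, they cannot, even in the plane and with a known link $g$. We show that single-index laws are properly learnable from deployments exactly when $g(-\infty)+g(+\infty)\le1$. One additional halfspace removes the obstruction. Intersections of two halfspaces compete with every linear classifier after $\tilde O(d^2/\varepsilon^3)$ deployments, under any unknown monotone law. For monotone laws this rate, including its quadratic dependence on $d$, is optimal up to logarithmic factors among all learners.

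## 1 Introduction

People adapt to the rules that evaluate them. The model of Hardt et al. (2016) regards this adaptation as gaming. Shrivastava et al. (2026) instead let it change the outcome: an agent who moves from $x$ to $z$ succeeds with probability $\eta(z)$ rather than $\eta(x)$.

The error of a classifier then depends on outcomes at points that historical data may never visit. Their PAC guarantee supplies these outcomes through an oracle, described as what a controlled deployment would provide. Yet the oracle labels the response of one agent to *every* classifier. A deployment shows each agent one classifier and returns one label.

In this paper we determine how much that difference matters. We prove three results.

1. **A dichotomy for linear outputs.** Let $\eta(x)=g(w^{\star\top}x)$ with $g$ known and $d\ge2$. A near-optimal linear classifier can be learned from deployments if and only if $g(-\infty)+g(+\infty)\le1$. The logistic link meets this condition. A logistic link with a positive guessing floor does not.
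2. **Two halfspaces suffice.** A learner that uses intersections of two halfspaces matches the best linear classifier under every monotone law. It needs no single-index structure, continuity, norm bound or overlap condition.
3. **The optimal rate.** For monotone laws, the required number of deployments is $\tilde\Theta(d^2/\varepsilon^3)$, against $\tilde O(d/\varepsilon^2)$ samples with the oracle. The lower bound holds for $\varepsilon\lesssim1/\log(2d)$ and allows arbitrary classifiers.

**Paper Organization.** Section 2 defines learning from deployments. Section 3 gives structural facts and an algorithm for finite classes. Section 4 proves the dichotomy, Section 5 the two-halfspace guarantee, and Section 6 the lower bound. Full proofs are in the appendices.

### 1.1 Related work

Our model is that of Shrivastava et al. (2026). Besides the oracle result, they give a plug-in bound in terms of an empirical hinge risk. Its estimation analysis assumes a known link, bounded weights and strong convexity, so it does not conflict with our impossibility result.

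Haghtalab et al. (2020) optimize linear thresholds for a known quality function, and ask about learning when only post-response outcomes are observed. Ahmadi et al. (2022) study deterministic qualification, including learning from responses to a finite set of criteria. Jagadeesan et al. (2022) bound regret under repeated deployment when the induced distribution is Lipschitz in the model, which fails here.

Attias et al. (2025) and Sharma and Sun (2025) separate proper from improper learning with improvements. Their separations concern pre-deployment samples, deterministic labels and adversarial choices within an improvement set. Ours persists under adaptive deployment with known, cost-minimizing responses. Ashkezari and Ben-David (2026) characterize realizable mistake bounds on improvement graphs.

We borrow several techniques.

- Hiding a real parameter from finitely many feedback bits is the needle-in-a-haystack argument from bilateral trade (Cesa-Bianchi et al., 2021).
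- Our algorithm is a variant of EXP4 (Auer et al., 2002). It smooths over ranks, where Krishnamurthy et al. (2019) smooth over actions.
- Our geometric lemma builds on the halfspace containers of Braverman et al. (2019), which use about $d$ halfspaces. A new extrapolation step lets us use two.
- Our lower bound combines the equal-revenue pricing construction of Kleinberg and Leighton (2003) with a planted parity. Its truncation step is in the spirit of Raz (2016).

## 2 Settings

Agents have features $x\sim\mathcal D$ in $\mathbb R^d$ and may move to any point. An agent at $z$ has label $y_z\sim\mathrm{Bernoulli}(\eta(z))$. Acceptance is worth $\beta$, and moving costs $\sum_i\alpha_i(z_i-x_i)_+$. Both are known to the learner. After rescaling coordinate $i$ by $\alpha_i/\beta$, we may take
$$\beta=1,\qquad c(x,z)=\sum_i(z_i-x_i)_+ .$$

**Definition 2.1 (Best response).** Under a classifier $f$, an agent stays at $x^f=x$ if $f(x)=1$, or if no accepted point costs at most $1$. Otherwise $x^f$ is a cheapest accepted point.

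We consider measurable classifiers for which such points exist. Ties are broken by a measurable rule that does not depend on $\eta$.

**Definition 2.2 (Strategic improvement error).** Let $\mathrm{err}(f)=\mathbb P[f(x^f)\ne y_{x^f}]$. Let $\mathcal F$ be the class of classifiers $\mathbf 1\{w^\top z\ge b\}$ with $w\in\mathbb R^d_{\ge0}\setminus\{0\}$, and put $\mathrm{OPT}=\inf_{f\in\mathcal F}\mathrm{err}(f)$.

**Definition 2.3 (Learning from deployments).** The learner receives $n$ independent pre-deployment examples $(x,y_x)$. In each round $t\le T$ it deploys a classifier $f_t$, chosen adaptively. A fresh agent $x_t\sim\mathcal D$ responds, and the learner sees only the response and its label. Finally it outputs $\hat f$.

The *excess error* is $\mathbb E\,\mathrm{err}(\hat f)-\mathrm{OPT}$. The learner is *proper* if $\hat f\in\mathcal F$. A class of laws is *properly learnable* if, for each $\varepsilon>0$, some proper learner with finite $n,T$ has excess error at most $\varepsilon$ for every $\mathcal D$ and every law in the class.

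**Assumption 1 (Single-index law).** We have $\eta(x)=g(w^{\star\top}x)$ with $w^\star\in\mathbb R^d_{\ge0}\setminus\{0\}$. The link $g:\mathbb R\to[0,1]$ is continuous and non-decreasing, and $\inf\{s:g(s)\ge1/2\}$ is finite.

This is the assumption of Shrivastava et al. Our main upper bound needs only the following consequence of it.

**Assumption 2 (Monotone law).** The function $\eta$ is Borel and non-decreasing in each coordinate.

Throughout, $0<\varepsilon\le1/2$ and logarithms are natural.

## 3 Preliminaries

Appendix A contains the proofs for this section. For a *direction* $j\in[d]$ and a parameter $\theta=(w,b)\in[0,1]^{d-1}\times\mathbb R$, define the *gap*
$$\Delta_\theta(x)=b-w^\top x_{-j}-x_j .$$
It is affine in $\theta$ for fixed $x$, and affine in $x$ for fixed $\theta$.

**Definition 3.1 (Wedge).** A wedge $f=(j,\theta_1,\theta_2)$ has gap $\Delta_f=\max(\Delta_{\theta_1},\Delta_{\theta_2})$ and accepts $z$ when $\Delta_f(z)\le0$.

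A wedge accepts an intersection of two halfspaces. Each $f\in\mathcal F$ is a wedge with $\theta_1=\theta_2$: let $j$ be the first index of a largest weight, and divide by that weight.

We assume that the learner announces $j$, and that agents move along $e_j$ whenever this is a cheapest way to be accepted. On $\mathcal F$ this is the rule of Shrivastava et al. For other wedges it is a tie-breaking convention that Section 5 relies on.

**Lemma 3.2.** *Under a wedge $f$ with direction $j$, write $\Delta=\Delta_f(x)$. Agent $x$ moves to $x+\Delta e_j$ if $0<\Delta\le1$, and otherwise stays. Its error probability is the sum of*
$$\mathrm{FP}(\Delta)=\mathbf 1\{\Delta\le1\}\bigl(1-\eta(x+\Delta_+e_j)\bigr),\qquad \mathrm{FN}(\Delta)=\mathbf 1\{\Delta>1\}\,\eta(x).$$
*Under Assumption 2, $\mathrm{FP}$ is non-increasing and $\mathrm{FN}$ is non-decreasing.*

Write $\Delta\preceq\Delta'$ if $\Delta\le\Delta'\le1$ or $\min(\Delta,\Delta')>1$. This relation is transitive. By Lemma 3.2, replacing $\Delta$ by $\Delta'\succeq\Delta$ in the same direction cannot increase the error at $x$.

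**Lemma 3.3.** *Let $\nu_n$ be the supremum of $\mathcal D(E)$ over Boolean combinations $E$ of at most five halfspaces that contain no pre-deployment point. Then $\mathbb E\,\nu_n\le\varepsilon$ for some $n=O(d\varepsilon^{-1}\log(d/\varepsilon))$.*

Monotonicity lets one deployment inform many wedges. A false positive counts against slightly more lenient wedges, and a false negative against slightly stricter ones. Since $\eta$ may have no useful length scale, we measure closeness by rank under the learner's current weights.

**Algorithm 1 (Rank-Exp).** The input is a finite set $\Pi$ of wedges and parameters $\gamma,\lambda>0$. Let $p_1$ be uniform on $\Pi$. For $t=1,\dots,T$:

1. Deploy $f_t\sim p_t$. Let $j$ be its direction and $z_t$ the response. Let $\mathrm{fp}_t$ and $\mathrm{fn}_t$ indicate a false positive and a false negative.
2. Sort the wedges of direction $j$ by increasing $\Delta_f(z_t)$, breaking ties in a fixed order. Assign them consecutive intervals $I_f$ of lengths $p_t(f)$, starting at $0$.
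3. Draw $U$ uniformly from $I_{f_t}$, and set
$$\phi(\rho)=\gamma^{-1}\bigl(\mathrm{fp}_t\,\mathbf 1\{U-\gamma\le\rho\le U\}+\mathrm{fn}_t\,\mathbf 1\{U\le\rho\le U+\gamma\}\bigr).$$
4. Let $\hat\ell_t(f)$ be the average of $\phi$ over $I_f$ if $f$ has direction $j$, and $0$ otherwise. Set $p_{t+1}(f)\propto p_t(f)e^{-\lambda\hat\ell_t(f)}$.

Return one of $f_1,\dots,f_T$ uniformly at random.

**Theorem 3.4.** *Suppose Assumption 2 holds and $|\Pi|\ge2$. Put $\xi=(d\log|\Pi|/T)^{1/3}$, $\gamma=\xi/d$ and $\lambda=\xi^2/d$. Then*
$$\frac1T\sum_{t=1}^T\mathbb E\,\mathrm{err}(f_t)\le\min_{f\in\Pi}\mathrm{err}(f)+3\xi .$$

It remains to build a small set $\Pi$ that contains a good classifier, without knowing $\eta$.

## 4 Proper Learnability from Deployments

Write $g_\pm=\lim_{s\to\pm\infty}g(s)$.

**Theorem 4.1 (Dichotomy).** *Fix $d\ge2$ and a known link $g$ as in Assumption 1. The single-index laws with link $g$ are properly learnable if and only if*
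$$\kappa:=g_-+g_+-1\le0 .$$
*If $\kappa>0$, then for all $n,T$ every proper learner has excess error at least $\kappa/8$ on some instance where $\mathcal D$ is uniform on three points. This holds even if the learner knows $\mathcal D$ and may deploy arbitrary classifiers.*

Rejecting a very weak agent has error about $g_-$. Accepting that agent after a large improvement has error about $1-g_+$. When $\kappa>0$, it therefore pays to lift even those agents who need their entire budget. One such agent caps the intercept, and two more agents confine the slope to an arbitrarily short interval. Finitely many labels cannot locate that interval.

When $\kappa\le0$, distant agents may as well be rejected. A steep law then tolerates an imprecise classifier, and a shallow law can be handled by a grid. The proof is in Appendix B, along with that of the following quantitative version.

**Proposition 4.2.** *Suppose Assumption 2 holds and $\eta$ is $L$-Lipschitz in each coordinate, for a known $L\ge1$. Then a proper learner attains excess error $\varepsilon$ with*
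$$n+T=O\bigl(d^2\varepsilon^{-3}\log(dL/\varepsilon)\bigr).$$
*For the logistic link, this bound holds with $L$ replaced by $1$, whatever the size of $w^\star$.*

**Remark 4.3.** The link $g(s)=a+(1-a)/(1+e^{-s})$, with $0<a<1/2$, is the guessing-floor model of item response theory. It has $\kappa=a$, so any positive floor destroys proper learnability. The hard instances have $\|w^\star\|_\infty=O_g(2^{n+T})$. Hence logarithmic growth in $L$ is necessary in Proposition 4.2.

## 5 Oracle-Free Learning with Two Halfspaces

We would like to replace any linear classifier by one from a finite list that ends up accepting the same agents, while asking at least as much effort of each. The three-point instance shows that no finite list of halfspaces can do this. A short list of wedges can.

**Lemma 5.1 (Wedge lemma).** *For any $x_1,\dots,x_n\in\mathbb R^d$ there is a set $\Pi$ of wedges, with $\log|\Pi|=O(d\log(n+d))$, that has the following property. For each $f^\star\in\mathcal F$, some $f\in\Pi$ with the same direction satisfies*
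$$\Delta_{f^\star}(x_i)\preceq\Delta_f(x_i)\quad\text{for all }i\le n .$$

Consider the polytope of parameters that remain affordable to every sample agent accepted under $f^\star$. We take the first halfspace to be a suitable vertex. We take the second slightly beyond $f^\star$, as seen from that vertex. Each gap is then at least as large at one of these two points as at $f^\star$. The vertex leaves room to overshoot by a factor $1+1/d$, which allows the second point to be rounded to a finite set. Appendix C gives the details.

**Theorem 5.2.** *Under Assumption 2, run Rank-Exp on the set from Lemma 5.1, built from the pre-deployment points. It attains excess error at most $\varepsilon$ with*
$$n=O\Bigl(\frac d\varepsilon\log\frac d\varepsilon\Bigr),\qquad T=O\Bigl(\frac{d^2}{\varepsilon^3}\log\frac d\varepsilon\Bigr).$$
*It deploys and outputs only wedges, and it uses no pre-deployment labels.*

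**Remark 5.3.** The guarantee also covers the average error of the deployed classifiers, so the cumulative regret is $\tilde O((dT)^{2/3})$. For $d=1$ every wedge is linear, which explains the condition $d\ge2$ in Theorem 4.1.

## 6 The Price of an Unknown Outcome Law

With the oracle, $\tilde O(d/\varepsilon^2)$ samples suffice under Assumption 2 as well. Indeed, for each direction and each $x$, the superlevel sets of FP and FN are halfspaces in $\theta$. The counting argument of Shrivastava et al. (Lemma 4.3) therefore gives both classes pseudo-dimension $O(d)$. Deployments cost a further factor of about $d/\varepsilon$.

**Theorem 6.1.** *There is an absolute constant $c_0>0$ such that the following holds for all $d\ge1$ and $\varepsilon\le c_0/\log(2d)$. If*
$$T\le\frac{c_0\,d^2}{\varepsilon^3\log(d/\varepsilon)},$$
*then every learner has excess error greater than $\varepsilon$ on some instance whose law is monotone and $2$-Lipschitz in each coordinate. This holds for every $n$, even if the learner knows $\mathcal D$ and may deploy and output arbitrary classifiers.*

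*Proof overview.* We build a population on which about $d/\varepsilon$ choices of direction and threshold range are equally good, and no nonlinear rule does better. One hidden choice carries an outcome perturbation of order $\varepsilon$, whose sign is a secret parity of the other features. A linear classifier that knows the secret places every accepted agent on a positive perturbation. A learner needs about $d/\varepsilon^2$ responses in that range merely to detect the perturbation. Multiplying the two counts gives the bound. The full proof is in Appendix D.

**Remark 6.2.** For $d=1$ the proof gives $\Omega(\varepsilon^{-3})$. Subtracting $\min\{(-z)_+,1/4\}$ from its laws makes them satisfy Assumption 1. This leaves the likelihood ratios and the benchmark classifier's error unchanged, and can only increase other errors. Thus the exponent of $\varepsilon$ is also optimal for single-index laws with an unknown link.

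## 7 Conclusion

An outcome oracle is strictly stronger than deployment. It makes proper learning possible in cases where no finite deployment budget does. Two halfspaces restore learnability for all monotone laws, at a rate that is optimal up to a factor $O(\log^2(d/\varepsilon))$ in the range of Theorem 6.1.

Our algorithm enumerates a class that is exponentially large in $d$, so the guarantees are statistical rather than computational. The quadratic lower bound uses laws that are not single-index. We do not know whether Assumption 1 permits a number of deployments linear in $d$.

# Supplementary Materials

We repeatedly use the standard arrangement bound: $N$ weak affine inequalities in $d$ variables have at most $(N+1)^d$ truth patterns.

## A Proofs from Section 3

**Proof of Lemma 3.2.** All weights lie in $[0,1]$, so $\Delta_f(z)\ge\Delta_f(x)-c(x,z)$. Every accepted point therefore costs at least $\Delta_f(x)$. Since $\Delta_f(x+se_j)=\Delta_f(x)-s$, a move along $e_j$ attains this cost. The formulas and their monotonicity follow. ∎

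**Proof of Lemma 3.3.** Boolean combinations of five halfspaces have VC dimension $O(d)$. For a class of VC dimension $V$, the $\varepsilon$-net theorem (Blumer et al., 1989) states the following. With probability $1-\delta$, every member that misses the sample has mass $O((V\log(en)+\log(1/\delta))/n)$. Take $\delta=\varepsilon/2$. ∎

**Proof of Theorem 3.4.** Condition on the past and on $x_t$. Let $\ell(f)$ be the error probability of $f$ at $x_t$.

For every direction $j$, lay out the intervals $I_f$ in increasing order of $\Delta_f(x_t)$. They partition $[0,P_j)$, where $P_j$ is the total weight of direction $j$. If $f_t$ has direction $j$, then $z_t-x_t$ is a multiple of $e_j$. This shifts all gaps of that direction equally, so the algorithm computes exactly these intervals. The pair $(j,U)$ has density $1$ on each $[0,P_j)$.

For $\rho\in I_f$, let $a_j(\rho)$ and $b_j(\rho)$ be the false positive and false negative probabilities of $f$ at $x_t$. Extend both by zero outside $[0,P_j)$. On $[0,P_j)$, the function $a_j$ is non-increasing and $b_j$ is non-decreasing.

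*The estimates are optimistic.* For $\rho\in[0,P_j)$,
$$\mathbb E\bigl[\mathbf 1\{f_t\text{ has direction }j\}\,\phi(\rho)\bigr]=\frac1\gamma\int_\rho^{\rho+\gamma}a_j+\frac1\gamma\int_{\rho-\gamma}^{\rho}b_j\le a_j(\rho)+b_j(\rho).$$
Averaging over $I_f$ gives $\mathbb E\,\hat\ell_t(f)\le\ell(f)$.

*Their average bias is small.* For the deployed direction $j$,
$$\sum_fp_t(f)\hat\ell_t(f)=\int_0^{P_j}\phi\ \ge\ \mathrm{fp}_t+\mathrm{fn}_t-\Bigl(1-\frac U\gamma\Bigr)_+-\Bigl(1-\frac{P_j-U}\gamma\Bigr)_+ .$$
Each subtracted term has expectation at most $d\gamma/2$. Hence
$$\mathbb E\sum_fp_t(f)\hat\ell_t(f)\ge\mathbb E\,\ell(f_t)-d\gamma .$$

*Their second moment is bounded.* By Jensen's inequality and $\mathrm{fp}_t+\mathrm{fn}_t\le1$, we have $\sum_fp_t(f)\hat\ell_t(f)^2\le\int\phi^2\le1/\gamma$.

For nonnegative losses and any $f'\in\Pi$, exponential weights satisfy
$$\sum_t\sum_fp_t(f)\hat\ell_t(f)-\sum_t\hat\ell_t(f')\le\frac{\log|\Pi|}\lambda+\frac\lambda2\sum_t\sum_fp_t(f)\hat\ell_t(f)^2 .$$
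Take expectations and apply the three bounds. The average regret is at most
$$\frac{\log|\Pi|}{\lambda T}+\frac\lambda{2\gamma}+d\gamma=\xi+\frac\xi2+\xi\le3\xi .\qquad∎$$

## B Proofs from Section 4

Assumption 1 implies that $g_-<1/2\le g_+$, and that $g$ takes every value in $(g_-,1/2]$.

### B.1 Impossibility when $\kappa>0$

Choose $B>0$ with $g(-B)<1/2$ and $g(B)\ge g_+-\kappa/12$. Put $M=2^{n+T+1}$ and $\delta=1/(40M)$. Let $\mathcal D$ be uniform on
$$x^0=(\delta-1)e_1,\qquad x^\pm=-\tfrac12e_1\pm e_2 .$$
For $\xi\in\{i/(8M):1\le i\le M\}$, define
$$s_\xi(x)=x_1+\xi x_2,\qquad \eta_\xi(x)=g\bigl(Bs_\xi(x)/\delta\bigr).$$
The three initial scores $s_\xi$ lie in $[\delta-1,-3/8]$. Under $\mathbf 1\{s_\xi\ge\delta\}$ all three agents move to score $\delta$, so
$$\mathrm{OPT}\le1-g(B)\le g_--11\kappa/12 .$$

Call $f\in\mathcal F$ *good for* $\xi$ if $\mathrm{err}(f)<\mathrm{OPT}+\kappa/4$ under $\eta_\xi$. Every agent has error at least $\min(g_-,1-g_+)=g_--\kappa$. An agent that is rejected, or accepted at score at most $-\delta$, has error at least $g_-$. One such agent forces
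$$\mathrm{err}(f)\ge g_--2\kappa/3\ge\mathrm{OPT}+\kappa/4 .$$
So under a good $f$ all three agents move and end at scores above $-\delta$.

A move in any direction other than $e_1$ adds at most $1/8$ to the score, which is not enough. Hence a good $f$ has direction $1$, normalized weights $(1,\omega,\dots)$ and some intercept $b$.

Since $x^0$ can afford its move, $b\le\delta$. The agents $x^\pm$ end at scores $b\pm(\xi-\omega)>-\delta$. Therefore $|\xi-\omega|<2\delta$. The candidate values of $\xi$ are $5\delta$ apart, so each $f$ is good for at most one of them.

Draw $\xi$ uniformly. Condition on the learner's randomness and on the original features of all $n+T$ agents, which are independent of $\xi$. The output is now a function of $n+T$ binary labels. At most $2^{n+T}=M/2$ values of $\xi$ can therefore receive a good output.

Thus for some $\xi$ the output fails to be good with probability at least $1/2$. A proper output never has error below OPT, so the excess error is at least $\kappa/8$. ∎

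### B.2 A finite family of linear classifiers

Let $1/\delta\ge2$ be an integer. Call two members of $\mathcal F$ equivalent if they have the same direction and agree on all the tests
$$\Delta(x_i)\le l\delta,\qquad i\le n,\quad 0\le l\le1/\delta .$$
Let $\Pi_\delta$ contain one member of each class. By the arrangement bound, $\log|\Pi_\delta|=O(d\log(n/\delta))$.

Let $f$ represent the class of $f^\star$. At every sample point,
$$\min(\Delta_f,\Delta_{f^\star})>1,\quad\text{or}\quad \max(\Delta_f,\Delta_{f^\star})\le1\ \text{ and }\ (\Delta_f)_+\ge(\Delta_{f^\star})_+-\delta. \tag{1}$$
The last inequality means that $\Delta_{f^\star}\le\delta$ or $\Delta_f\ge\Delta_{f^\star}-\delta$. So the set where (1) fails is a Boolean combination of four halfspaces, and its mass is at most $\nu_n$.

Suppose that $\eta(z+\delta e_j)\le\eta(z)+\varepsilon$ for all $z$ and $j$. Then (1) and Lemma 3.2 give
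$$\min_{f\in\Pi_\delta}\mathrm{err}(f)\le\mathrm{OPT}+\varepsilon+\nu_n. \tag{2}$$
Whenever (2) holds, Lemma 3.3 and Theorem 3.4 give a proper learner with excess error $3\varepsilon$ and
$$n+T=O\bigl(d^2\varepsilon^{-3}\log(d/(\varepsilon\delta))\bigr).$$
Taking $\delta=1/\lceil L/\varepsilon\rceil$ and rescaling $\varepsilon$ proves the first claim of Proposition 4.2.

### B.3 Learnability when $\kappa\le0$

Now $g_-\le1-g_+\le1/2$. Choose $s_0$, and then $\Lambda_0>0$, such that
$$1-g_+\le g(s_0)\le1-g_++\varepsilon,\qquad g(s_0+\Lambda_0/2)\ge g_+-\varepsilon .$$
A bounded, monotone, continuous function is uniformly continuous. So we can choose $\delta$ as in B.2 with $g(s+\Lambda_0\delta)\le g(s)+\varepsilon$ for all $s$. These choices depend only on $g$ and $\varepsilon$.

It suffices to prove (2) for every $w^\star$. Let $\Lambda=\|w^\star\|_\infty$. If $\Lambda\le\Lambda_0$, Section B.2 applies directly.

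If $\Lambda>\Lambda_0$, let $f$ represent $f^\star=\mathbf 1\{w^{\star\top}z\ge s_0+\Lambda\}$. Their common direction $j$ has $w^\star_j=\Lambda$. Writing $s=w^{\star\top}x$, we have $\Delta_{f^\star}(x)=1-(s-s_0)/\Lambda$.

Every classifier has error at least $\min\{g(s),1-g_+\}$ at $x$. Wherever (1) holds, $f$ is within $\varepsilon$ of this value:

- If $s<s_0$, the agent is rejected. Its error is $g(s)\le1-g_++\varepsilon$.
- If $s\ge s_0$, the minimum equals $1-g_+$. The agent is accepted at score at least $s+\Lambda(\Delta_{f^\star}(x)-\delta)\ge s_0+\Lambda_0/2$. Its error is at most $1-g_++\varepsilon$.

This proves (2) and completes the proof of Theorem 4.1.

For the logistic link, take $g(s_0)=\varepsilon$, $\Lambda_0=4\log(1/\varepsilon)$ and $1/\delta=\lceil\varepsilon^{-1}\log(1/\varepsilon)\rceil$. This gives the second claim of Proposition 4.2. ∎

## C Proofs from Section 5

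We use Proposition 2.7 of Braverman et al. (2019). *A polytope in $\mathbb R^d$ defined by $N$ inequalities is covered by at most $N^d$ sets $\mathrm{conv}\{q_0,\dots,q_d\}$, where the $q_k$ are vertices of the polytope.* Repeated vertices are allowed. The statement follows by coning from one vertex over recursively constructed covers of the facets. Fix one such cover for each polytope.

**Proof of Lemma 5.1.** Let $f^\star$ have direction $j$ and parameter $\theta^\star$. Put $R=2+\max_i\|x_i\|_1$. Clipping the intercept to $[-R,R]$ replaces each sample gap $\Delta$ by some $\Delta'\succeq\Delta$. By transitivity, we may assume that $\theta^\star$ lies in $\Theta_R=[0,1]^{d-1}\times[-R,R]$.

*The first halfspace.* Let
$$I=\{i:\Delta_{\theta^\star}(x_i)\le1\},\qquad P=\{\theta\in\Theta_R:\Delta_\theta(x_i)\le1\text{ for all }i\in I\}.$$
By Carathéodory's theorem, $\theta^\star$ is a convex combination of at most $d+1$ vertices of $P$. Let $\theta_1$ be one with weight at least $1/(d+1)$. Then for some $\theta'\in P$,
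$$\theta^\star=\theta_1+\tfrac d{d+1}(\theta'-\theta_1). \tag{3}$$

*The second halfspace.* Let
$$I'=\{i:\Delta_{\theta'}(x_i)>\Delta_{\theta_1}(x_i)\},\qquad Q=\{\theta\in P:\Delta_\theta(x_i)\ge\Delta_{\theta_1}(x_i)\text{ for all }i\in I'\}.$$
Since $\theta'\in Q$, it is a convex combination $\sum_{k=0}^d\mu_kq_k$ for one simplex in the cover of $Q$.

Round each $\frac d{d+1}\mu_k$ up to the nearest multiple $\hat\mu_k$ of $(d+1)^{-2}$. Then $\sum_k\hat\mu_k\le\frac d{d+1}+\frac1{d+1}=1$, so
$$\theta_2:=\theta_1+\sum_k\hat\mu_k(q_k-\theta_1)\in P .$$
Let $f=(j,\theta_1,\theta_2)$.

*Domination.* If $i\notin I'$, then (3) gives $\Delta_{\theta^\star}(x_i)\le\Delta_{\theta_1}(x_i)$. If $i\in I'$, every difference $D_k=\Delta_{q_k}(x_i)-\Delta_{\theta_1}(x_i)$ is nonnegative. Hence
$$\Delta_{\theta_2}(x_i)-\Delta_{\theta_1}(x_i)=\sum_k\hat\mu_kD_k\ge\frac d{d+1}\sum_k\mu_kD_k=\Delta_{\theta^\star}(x_i)-\Delta_{\theta_1}(x_i).$$
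Thus $\Delta_f(x_i)\ge\Delta_{\theta^\star}(x_i)$ for all $i$. Since $\theta_1,\theta_2\in P$, we also have $\Delta_f(x_i)\le1$ for $i\in I$. Together these give $\Delta_{\theta^\star}(x_i)\preceq\Delta_f(x_i)$.

*Counting.* The wedge is determined by the following successive choices.

| Choice | Number of possibilities, at most |
|---|---|
| direction $j$ | $d$ |
| set $I$ | $(n+1)^d$ |
| vertex $\theta_1$ of $P$ | $(n+2d)^d$ |
| set $I'$ | $(n+1)^d$ |
| simplex in the cover of $Q$ | $(2n+2d)^d$ |
| coefficients $\hat\mu$ | $((d+1)^2+1)^{d+1}$ |

Let $\Pi$ be the set of all wedges obtained in this way. Then $\log|\Pi|=O(d\log(n+d))$. ∎

**Proof of Theorem 5.2.** Fix $f^\star\in\mathcal F$ and its wedge $f=(j,\theta_1,\theta_2)$. Whether $\Delta_{f^\star}(x)\preceq\Delta_f(x)$ holds is determined by five halfspaces:
$$\Delta_{f^\star}\le1,\quad\Delta_{\theta_1}\le1,\quad\Delta_{\theta_2}\le1,\quad\Delta_{f^\star}\le\Delta_{\theta_1},\quad\Delta_{f^\star}\le\Delta_{\theta_2}.$$
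The relation holds on the sample, so it fails on mass at most $\nu_n$. By Lemma 3.2, $\mathrm{err}(f)\le\mathrm{err}(f^\star)+\nu_n$. Hence $\min_\Pi\mathrm{err}\le\mathrm{OPT}+\nu_n$.

Apply Theorem 3.4 conditionally on the sample. The excess error is at most
$$\mathbb E\,\nu_n+O\Bigl(\bigl(d^2\log(n+d)/T\bigr)^{1/3}\Bigr).$$
By Lemma 3.3, the stated $n$ and $T$ make each term at most $\varepsilon/2$. ∎

## D Proof of Theorem 6.1

### D.1 The instances

Put $h=6\varepsilon$ and $H=\log(d/h)$. We distinguish two cases.

- **Case A**, $d\ge200H$. Set $m=\lfloor d/2\rfloor$, $r=\lceil9H\rceil$ and $N_0=\lfloor m/(400h^2)\rfloor$.
- **Case B**, $d<200H$. Set $m=r=0$ and $N_0=\lfloor1/(2000h^2)\rfloor$.

Let $k=d-m$ and $K=\lfloor1/(16(r+1)h)\rfloor$. For $c_0$ small enough, $h\le1/200$ and $K\ge100$. In both cases,
$$c_1\frac{d^2}{h^3H}\le kKN_0\le\frac{d^2}{h^3}$$
for an absolute constant $c_1>0$. It therefore suffices to treat $T\le kKN_0/100$.

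*Population.* Write points as $(z,v)\in\mathbb R^k\times\mathbb R^m$. An agent has a type $s\in[1/8,1/4]$, with $\mathbb P(s\ge p)=1/(8p)$ on that interval. It also has an independent context $u$, the sum of $r$ independent uniformly chosen standard basis vectors of $\mathbb R^m$. Its features are $(s\mathbf 1,2u)$. In Case B there is just one context, the empty vector.

*Laws.* Choose $K$ disjoint open intervals $B_1,\dots,B_K\subset[1/8,1/4]$, each of length $2(r+1)h$. Split $B_\iota$ into $r+1$ cells of length $2h$, with midpoints $p_{\iota,0}<\dots<p_{\iota,r}$. Define
$$G(p)=\min(p_+,\tfrac14),\qquad \psi_\iota(p)=\sum_{l=0}^r(-1)^l\bigl(h-|p-p_{\iota,l}|\bigr)_+ .$$
For a context $u$ and a secret $\omega\in\{0,1\}^m$, define
$$\Gamma_u(v)=\Bigl(1-\max_i(2u_i-v_i)_+\Bigr)_+,\qquad \chi_\omega(u)=(-1)^{\omega^\top u}.$$
Both equal $1$ in Case B.

A *block* is a pair $a=(J,\iota)\in[k]\times[K]$. Let
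$$\eta_{a,\omega}(z,v)=\frac12+\max_{u,\ j\le k}\ \Gamma_u(v)\Bigl[G(z_j-1)+\mathbf 1\{j=J\}\,\chi_\omega(u)\,\psi_\iota(z_j-1)\Bigr].$$
Let $\eta_0$ be the same function without the $\psi_\iota$ term.

Each bracket is non-decreasing and $2$-Lipschitz, with values in $[0,1/4]$. So these laws are monotone and $2$-Lipschitz in each coordinate, with values in $[1/2,3/4]$. They all equal $1/2$ on the support of $\mathcal D$. The pre-deployment sample therefore has the same distribution under all of them.

*Responses.* Let $(z,v)$ be a response of agent $(s,u)$, so that its cost is at most $1$. All contexts have the same coordinate sum. Any $u'\ne u$ thus has $u'_i\ge u_i+1$ for some $i$, which gives $\Gamma_{u'}(v)=0$.

Raising any $z_j$ above $1$ costs more than $3/4$, so at most one $z_j$ exceeds $1$. With $p=\max_jz_j-1$, we get
$$\eta_{a,\omega}(z,v)=\tfrac12+\Gamma_u(v)\bigl[G(p)+\chi_\omega(u)\psi_\iota(z_J-1)\bigr]. \tag{4}$$

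Say that the response *hits* $a$ if $z_J-1\in B_\iota$. Let $\pi_a(f)$ be the probability of a hit under $f$, which does not depend on the law. A response hits at most one block, so $\sum_a\pi_a(f)\le1$.

### D.2 A good classifier must find the block

**Lemma D.1.** *Under $\eta_{a,\omega}$, every classifier satisfies $\mathrm{err}(f)-\mathrm{OPT}\ge h\bigl(\tfrac12-\pi_a(f)\bigr)$.*

*Proof.* Consider the linear classifier that accepts when
$$z_J+h\sum_i(1-\omega_i)v_i\ge1+p_{\iota,r}.$$
Its direction is $J$. In context $u$ it requires $z_J\ge1+p$, where $p=p_{\iota,\omega^\top u}$. Exactly the types $s\ge p$ move, and by (4) they reach outcome probability $\frac12+p+h$. The error in this context is $\frac12-\frac{p+h}{8p}$. Since $p\le1/4$, we get $\mathrm{OPT}\le\frac38-\frac h2$.

Now take any $f$ and fix a context. Let $p(s)$ be the value of $\max_jz_j-1$ at the response of type $s$, and let $S=\{s:p(s)>0\}$. We claim that $p(s)\le s'$ for all $s,s'\in S$.

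The response of $s$ costs at least $1+p(s)-s$. This cost is at most $1$, which proves the claim when $s'\ge s$. If $s'<s$, type $s$ can reach the accepted point chosen by $s'$. It saves $s-s'$ on the coordinate exceeding $1$, and pays no more on the others. Hence $1+p(s)-s\le1-(s-s')$, which proves the claim.

If $S$ is nonempty and $s_0=\inf S$, it follows that
$$\mathbb E[G(p(s))\mid u]\le s_0\,\mathbb P(s\ge s_0)=\tfrac18 .$$
The bound is trivial if $S$ is empty. Rejected agents have error $1/2$, so (4) gives $\mathrm{err}(f)\ge\frac38-h\pi_a(f)$. ∎

### D.3 A block is hard to detect

Let $\mathbb P_0$ and $\mathbb P_{a,\omega}$ be the laws of the whole interaction under $\eta_0$ and $\eta_{a,\omega}$. The interaction includes the learner's randomness and the agents' original features. Let $N_a(t)$ count the hits of $a$ in the first $t$ rounds.

**Lemma D.2.** *Let $\omega$ be uniform. For every block $a$ and every event $F\subseteq\{N_a(T)<N_0\}$,*
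$$\mathbb E_\omega\,\mathbb P_{a,\omega}(F)\ge\mathbb P_0(F)-0.06 .$$

*Proof.* In round $t$, let $u_t$ be the context, $(z_t,v_t)$ the response and $y_t$ the label. Put $\mu_t=\eta_0(z_t,v_t)$. By (4), the likelihood ratio against $\mathbb P_0$ is
$$L_t^\omega=\prod_{i\le t}\bigl(1+\chi_\omega(u_i)\zeta_i\bigr),\qquad \zeta_t=\Gamma_{u_t}(v_t)\,\psi_\iota(z_{t,J}-1)\,\frac{y_t-\mu_t}{\mu_t(1-\mu_t)} .$$
The variable $\zeta_t$ does not depend on $\omega$, vanishes unless $a$ is hit, and satisfies $|\zeta_t|\le4h$. Under $\mathbb P_0$, given everything before the label, it has mean zero and variance at most $6h^2$.

Thus $L_t^\omega$ is a martingale, and $(L_t^\omega)^2e^{-6h^2N_a(t)}$ is a supermartingale. If $\tilde L^\omega$ denotes $L^\omega$ stopped no later than the $N_0$-th hit, then
$$\mathbb E_0\tilde L_T^\omega=1,\qquad \mathbb E_0(\tilde L_T^\omega)^2\le e^{6h^2N_0}. \tag{5}$$

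*Case B.* Stop at the $N_0$-th hit. Then $\tilde L_T=L_T$ on $F$. By (5), $\mathbb E_0|\tilde L_T-1|\le\sqrt{e^{0.003}-1}<0.06$, which proves the lemma in this case.

*Case A.* Stop at the $N_0$-th hit or when $L_t^\omega$ first exceeds $e^{m/32}$, whichever comes first. The second moment in (5) is at most $e^{m/64}$. On $F$ we have $\tilde L_T^\omega=L_T^\omega$ unless $\tilde L_T^\omega>e^{m/32}$. Hence
$$\mathbb P_{a,\omega}(F)\ge\mathbb E_0[\tilde L_T^\omega\mathbf 1_F]-e^{-m/32}\,\mathbb E_0(\tilde L_T^\omega)^2\ge\mathbb E_0[\tilde L_T^\omega\mathbf 1_F]-e^{-m/64}. \tag{6}$$

Let $\bar L_t=\mathbb E_\omega\tilde L_t^\omega$. Let $W(\omega)=\tilde L_{t-1}^\omega$ if that process has not stopped by time $t-1$, and $W(\omega)=0$ otherwise. Then $0\le W\le e^{m/32}$ and $\mathbb E_\omega W\le\bar L_{t-1}$. Moreover,
$$\bar L_t-\bar L_{t-1}=\zeta_t\,\mathbb E_\omega[W(\omega)\chi_\omega(u_t)].$$

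For independent uniform $\omega,\omega'$, put $q=\frac1m\sum_i(-1)^{\omega_i+\omega_i'}$. Then $\mathbb E_u[\chi_\omega(u)\chi_{\omega'}(u)]=q^r$. Hoeffding's inequality gives $\mathbb P(|q|>1/2)\le2e^{-m/8}$. Since $u_t$ is independent of the past,
$$\mathbb E_{u_t}\Bigl(\mathbb E_\omega[W(\omega)\chi_\omega(u_t)]\Bigr)^2=\mathbb E_{\omega,\omega'}[W(\omega)W(\omega')q^r]\le2^{-r}\bar L_{t-1}^2+2e^{-m/16}.$$

We have $\mathbb E_0\bar L_{t-1}=1$, $r\ge9H$ and $m\ge96H$. Therefore
$$\mathbb E_0|\bar L_t-\bar L_{t-1}|\le4h\bigl(2^{-r/2}+\sqrt2\,e^{-m/32}\bigr)\le10h\,e^{-3H}.$$
Also $hT\le(d/h)^2=e^{2H}$. Summing over $t$ gives $\mathbb E_0|\bar L_T-1|\le10e^{-H}\le10h$.

Finally, average (6) over $\omega$ and use $e^{-m/64}\le h$. The total loss is at most $11h<0.06$. ∎

### D.4 Completing the proof

Let $F_a=\{N_a(T)<N_0\text{ and }\pi_a(\hat f)<1/4\}$. In every run, at most
$$T/N_0+4\le0.05\,kK$$
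of these $kK$ events fail. Some block therefore has $\mathbb P_0(F_a)\ge0.95$. By Lemma D.2, some secret $\omega$ has $\mathbb P_{a,\omega}(F_a)\ge0.89$.

Under that law, Lemma D.1 bounds $\mathrm{err}(\hat f)-\mathrm{OPT}$ below by $h/4$ on $F_a$, and by $-h/2$ elsewhere. The excess error is thus at least
$$0.89\cdot\frac h4-0.11\cdot\frac h2>\frac h6=\varepsilon .\qquad∎$$
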